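# EXACT GLOBAL OPTIMALITY CONDITIONS FOR MIXED INTEGER WEAKLY CONCAVE PROGRAMMING PROBLEMS WITH QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic function minus a convex $C^2$ function over a mixed integer box, and attach an explicit finite test set to each feasible point. Under quadratic growth, and for a sufficiently fine test set, a point is a global minimizer if and only if it is stationary in the continuous variables and no test point is better. Quadratic growth holds for all pure integer problems, all quadratic problems and almost every linear term. A second condition, which adds a margin and a local Hessian bound, is sufficient without any growth assumption and extends the theorem of Wu, Quan and Bai. Given a tree decomposition with bags of at most $k$ variables, in which each variable shares bags with $O(k)$ others, the test for condition number $\kappa$ takes $n(C\sqrt\kappa)^k$ evaluations times a single logarithm. For pure integer problems of range $R\ge\kappa\ge400$, this is optimal up to a factor $2^{O(k)}$.

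**Keywords.** Global optimality conditions, mixed integer programming, weakly concave functions, quadratic growth, test sets, treewidth.

**AMS (MOS) subject classification:** 90C11, 90C26, 90C46.

## 1 Introduction

The subject of this paper is the mixed integer weakly concave programming problem

$$(MIP)\qquad \begin{aligned}\min\quad & f(x)=\tfrac12x^TAx+d^Tx-g(x)\\ \text{s.t.}\quad & x_i\in\mathcal F_i:=[u_i,v_i],\quad i\in L,\\ & x_i\in\mathcal F_i:=[u_i,v_i]\cap\mathbb Z,\quad i\in M.\end{aligned}$$

Here $A=(a_{ij})$ is symmetric, $d\in\mathbb R^n$, and $g:\mathbb R^n\to\mathbb R$ is convex and of class $C^2$. The sets $L,M$ partition $\{1,\dots,n\}$. The bounds satisfy $u_i<v_i$ and are integers for $i\in M$. We write

$$\mathcal F=\prod_i\mathcal F_i,\qquad \bar{\mathcal F}=\prod_i[u_i,v_i],\qquad R=\max\{1,\max_i(v_i-u_i)\}.$$

The optimal value is $f^*$ and the set of global minimizers is $\mathcal S$. We fix a number $\ell>0$ with $\ell\ge\max_i a_{ii}$.

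The model includes box constrained quadratic programming, maximum cut and bounded integer least squares. Beck and Teboulle [3] gave explicit global optimality conditions for binary quadratic programs. Conditions of this type were obtained for weakly concave objectives in [11], for smooth problems with mixed variables in [13], for (MIP) by Wu, Quan and Bai [21], and for polynomials in [12]. The sufficient conditions in this line rest on separable underestimators, and in general they are not necessary. In [21] the two kinds of conditions are observed to agree when $g=0$ and $A$ is diagonal.

Exact characterizations of other kinds are known. Hiriart-Urruty's condition [9] involves infinitely many inclusions between $\varepsilon$-subdifferentials. The finite certificates of [2] need convexity, and the generically exact sum-of-squares certificates of [17] need polynomial data. For polynomial problems of bounded treewidth, Bienstock and Muñoz [5] give approximations of size polynomial in the inverse tolerance. Del Pia and Khajavirad [6] solve box constrained quadratic programs exactly on forests and prove strong NP-hardness at treewidth two. Further tractable classes appear in [6] and [14].

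We give a finite condition that is both necessary and sufficient under quadratic growth. For $\kappa\ge1$, call (MIP) *$\kappa$-conditioned* if

$$f(x)-f^*\ge\frac{\ell}{2\kappa}\operatorname{dist}(x,\mathcal S)^2\qquad\forall x\in\mathcal F.\tag{1.1}$$

This allows several global minimizers, many local minimizers and arbitrarily negative curvature. It holds for some $\kappa$ if $L=\emptyset$, if $g$ is quadratic, and for almost every $d$ (Corollary 2.1). The value of $\kappa$ may be very large, so our results do not conflict with NP-hardness.

The test set of a point $\bar x$ depends on a relative mesh size $\theta$ and a radius $r$. The radius is called admissible when it satisfies a local smallness requirement, stated in (2.3). The results are as follows.

1. For a $\kappa$-conditioned problem, $\theta\le1/(4\sqrt\kappa)$ and admissible $r$, our necessary condition is equivalent to global optimality (Theorem 2.1).
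2. Our sufficient condition needs no growth assumption, and Theorem 3.1 contains [21, Theorem 3.1] as a special case. Under the hypotheses of item 1 the condition is also necessary, provided that the minimizer is unique (Corollary 3.1).
3. Both conditions can be checked by dynamic programming on a given tree decomposition (Theorem 4.1). For example, if $L=\emptyset$ and $f$ is a sum of functions of $k$ consecutive variables, then $n(C\sqrt\kappa)^k\log_2(2R)$ evaluations decide global optimality in a $\kappa$-conditioned problem. For $R\ge\kappa\ge400$, every method based on pointwise evaluations needs $n(c\sqrt\kappa)^k\log_2R$ of them in the worst case (Theorem 4.2). Here $c,C>0$ are absolute constants.

Several ingredients are classical. Bounding a function by its vertex values and the diagonal of its Hessian is the principle of edge-concave underestimation [8]. Cells that grow with the distance from a minimizer, and a separate treatment of its neighbourhood, are familiar from work on the cluster problem [7], [19], [20]. The dynamic program is that of [4], and the lower bounds hide a bump as in [1], [16].

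The new ingredient is a test set in which each variable carries its own mesh width, and the widths of interacting variables are tied together. Their construction adapts Rubio de Francia's iteration [18]. This keeps the relative rounding error independent of $n$ and costs one logarithm of the range, whereas a product of geometric grids costs its $k$th power.

Section 2 treats the necessary condition and Section 3 the sufficient one. Section 4 bounds the cost of verifying them from above and below.

## 2 A necessary global optimality condition for (MIP) and its exactness

We begin with notation. Norms are Euclidean for vectors and spectral for matrices. Fix $\bar x\in\mathcal F$ and put $c=\nabla f(\bar x)$. Let $\chi_i=-1$ if $\bar x_i=u_i$, let $\chi_i=1$ if $\bar x_i=v_i$, and let $\chi_i=\operatorname{sign}c_i$ otherwise. Following [21], set

$$b_i=\frac{2\chi_ic_i}{v_i-u_i}\quad(i\in L),\qquad b_i=2\max\Big\{\chi_ic_i,\frac{\chi_ic_i}{v_i-u_i}\Big\}\quad(i\in M).$$

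Stationarity in the continuous variables means that $c_i(x_i-\bar x_i)\ge0$ for all $i\in L$ and $x_i\in\mathcal F_i$. Equivalently,

$$b_i\le0\qquad\forall i\in L.\tag{2.1}$$

The necessary condition $[NC1]$ of [21] is (2.1) together with $b_i\le a_{ii}$ for all $i$. Its sufficient condition $[SC1]$ is (2.1) together with $\operatorname{diag}(b)\preceq A-\nabla^2g(x)$ for all $x\in\bar{\mathcal F}$.

**Decompositions.** We fix a tree with at most $n$ nodes $t$, and nonempty *bags* $B_t\subset\{1,\dots,n\}$, such that

$$f(x)=\sum_t f_t(x_{B_t})$$

and the nodes whose bags contain a given index form a nonempty subtree. Nothing is assumed about the individual functions $f_t$. Let $J_i$ be the union of the bags containing $i$, and put

$$k=\max_t|B_t|,\qquad \Delta=\max_i|J_i|.$$

Then $k\le\Delta\le n$. A single bag is always allowed, so Sections 2 and 3 require no sparsity.

**The test set.** Let $0<\theta\le1/4$ and $r>0$. Define

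$$H=\big\{2^m:\ m\in\mathbb Z,\ \ \theta r/\sqrt{2n}\le2^m\le2\theta\max\{R,r\}\big\}.$$

If $L=\emptyset$, replace each $h\in H$ by $\max\{h,1\}$. For a power of two $h$, let

$$G_i(h)=\{u_i,v_i\}\cup\big(\mathcal F_i\cap(\bar x_i+h\mathbb Z)\big).$$

The *test set* $\mathcal T=\mathcal T(\bar x,\theta,r)$ consists of the points $z$ for which some $(h_1,\dots,h_n)\in H^n$ satisfies

$$\begin{aligned}&z_i\in G_i(h_i),\quad |z_i-\bar x_i|\le3h_i/\theta&&\text{for all } i,\\ &\textstyle\sum_{j\in B_t}h_j^2\le9\Delta h_i^2&&\text{for all } t \text{ and all } i\in B_t.\end{aligned}\tag{2.2}$$

It is a finite subset of $\mathcal F$.

**Admissible radii.** Let $r_0$ be the smallest positive number among $1$ and the numbers $\bar x_i-u_i$, $v_i-\bar x_i$ with $i\in L$. Let $\omega(r)$ be the maximum of $\|\nabla^2_{LL}g(x)-\nabla^2_{LL}g(x')\|$ over points $x,x'\in\mathcal F$ that lie within distance $r$ of $\bar x$ and have the same integer coordinates as $\bar x$. Put $\omega=0$ if $L=\emptyset$. We call $r$ *admissible* if

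$$r\le r_0\qquad\text{and}\qquad\omega(r)\le\tfrac12\ell\theta^2.\tag{2.3}$$

All small radii are admissible, by continuity of $\nabla^2g$. If $L=\emptyset$ or $g$ is quadratic, then $r_0$ is admissible. If $\nabla^2g$ is $K$-Lipschitz, then $\min\{r_0,\ell\theta^2/(4K)\}$ is admissible.

**Lemma 2.1.** *Let $x\in\mathcal F$ and $\rho=\max\{\|x-\bar x\|,r\}$. There is a random vector $Z$ with values in $\mathcal T$ such that*

$$\mathbb EZ=x,\qquad\|Z-x\|\le2\theta\rho,\qquad\mathbb Ef(Z)\le f(x)+\tfrac12\ell\theta^2\rho^2.$$

*Moreover, $\bar x\in\mathcal T$.*

*Proof.* 1°. *Choice of the widths.* Define a matrix $P$ by $P_{ij}=1/\Delta$ for $j\in J_i\setminus\{i\}$, by $P_{ii}=1-(|J_i|-1)/\Delta$, and by $P_{ij}=0$ otherwise. It is symmetric and doubly stochastic, and $P_{ij}\ge1/\Delta$ for every $j\in J_i$. Put

$$q_i=(x_i-\bar x_i)^2+\frac{r^2}{n},\qquad w=\sum_{m=0}^\infty2^{-m-1}P^mq.$$

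Each $w_i$ is a convex combination of the $q_j$, and $\sum_iw_i=\sum_iq_i$. Hence

$$r^2/n\le w_i\le2\max\{R,r\}^2,\qquad\sum_iw_i\le2\rho^2.\tag{2.4}$$

The identity $2w=q+Pw$ gives

$$(x_i-\bar x_i)^2\le2w_i,\qquad\sum_{j\in B_t}w_j\le2\Delta w_i\quad(i\in B_t).\tag{2.5}$$

Let $h_i$ be the power of two with $\frac12\theta^2w_i<h_i^2\le2\theta^2w_i$. By (2.4), $\theta r/\sqrt{2n}\le h_i\le2\theta\max\{R,r\}$. By (2.4) and (2.5),

$$\sum_ih_i^2\le4\theta^2\rho^2,\qquad|x_i-\bar x_i|\le\frac{2h_i}{\theta},\qquad\sum_{j\in B_t}h_j^2\le8\Delta h_i^2\quad(i\in B_t).\tag{2.6}$$

2°. *Rounding.* If $x_i\in G_i(h_i)$, put $Z_i=x_i$. This is always the case when $i\in M$ and $h_i\le1$, because then $G_i(h_i)=\mathcal F_i$.

Otherwise $i\in L$ or $h_i$ is an integer, so $x_i$ lies between two consecutive points of $G_i(h_i)$ that are at most $h_i$ apart. Let $Z_i$ take these two values, with mean $x_i$. Make the coordinates independent.

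We have $|Z_i-x_i|\le h_i$ and $\operatorname{Var}Z_i\le h_i^2/4$. By (2.6), the pair $(Z,h)$ satisfies (2.2) and $\|Z-x\|\le2\theta\rho$. Thus $Z\in\mathcal T$ if $L\ne\emptyset$.

If $L=\emptyset$, use the widths $h_i'=\max\{h_i,1\}\in H$ in (2.2). The grids are unchanged, and for $i\in B_t$,

$$\sum_{j\in B_t}h_j'^2\le8\Delta h_i^2+k\le9\Delta h_i'^2.$$

So again $Z\in\mathcal T$. For $x=\bar x$ the construction gives $Z=\bar x$, whence $\bar x\in\mathcal T$.

3°. *The objective.* Independence gives $\mathbb EZ^TAZ=x^TAx+\sum_ia_{ii}\operatorname{Var}Z_i$. Jensen's inequality gives $\mathbb Eg(Z)\ge g(x)$. Therefore

$$\mathbb Ef(Z)\le f(x)+\frac\ell8\sum_ih_i^2\le f(x)+\tfrac12\ell\theta^2\rho^2.\qquad\square$$

**Lemma 2.2.** *Suppose that (2.1) holds and $r$ is admissible. Let $x=\bar x+\tau y\in\mathcal F$, where $\|y\|=r$ and $0<\tau<1$. Then $\bar x+sy\in\mathcal F$ for all $s\in[0,1]$, and $\varphi(s)=f(\bar x+sy)$ satisfies*

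$$\varphi'(0)\ge0,\qquad|\varphi''(s)-\varphi''(s')|\le\tfrac12\ell\theta^2r^2\quad\forall s,s'\in[0,1].\tag{2.7}$$

*Proof.* Since $\|x-\bar x\|<1$, we have $y_i=0$ for $i\in M$. If $y_i>0$, then $\bar x_i<v_i$, and so $v_i-\bar x_i\ge r_0\ge y_i$. The case $y_i<0$ is symmetric. Hence the segment is feasible. The two inequalities follow from (2.1) and (2.3), respectively. $\square$

**Theorem 2.1.** *Let $\bar x\in\mathcal F$, $0<\theta\le1/4$ and $r>0$, and consider the condition*

$$[NC]\qquad\begin{cases}b_i\le0,&\forall i\in L,\\ f(z)\ge f(\bar x),&\forall z\in\mathcal T(\bar x,\theta,r).\end{cases}$$

*(i) Every global minimizer of (MIP) satisfies $[NC]$. Conversely, if $[NC]$ holds for a fixed $r$ and arbitrarily small $\theta$, then $\bar x$ is a global minimizer.*

*(ii) If (MIP) is $\kappa$-conditioned and $\theta\le1/(4\sqrt\kappa)$, then every minimizer $z^+$ of $f$ over $\mathcal T$ satisfies*

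$$\operatorname{dist}(z^+,\mathcal S)\le\tfrac14\max\{\operatorname{dist}(\bar x,\mathcal S),r\}.\tag{2.8}$$

*(iii) If the hypotheses of (ii) hold and $r$ is admissible, then $\bar x$ is a global minimizer if and only if $[NC]$ holds.*

*Proof.* (i) A global minimizer is stationary in the continuous variables, and $\mathcal T\subset\mathcal F$. For the converse, $[NC]$ and Lemma 2.1 give $f(\bar x)\le f(x)+\frac12\ell\theta^2\rho^2$ for each $x\in\mathcal F$. Now let $\theta\to0$.

(ii) Let $x^*$ be a point of $\mathcal S$ nearest to $\bar x$, and apply Lemma 2.1 to $x=x^*$. Then $\rho=\max\{\operatorname{dist}(\bar x,\mathcal S),r\}$, and

$$\frac\ell{2\kappa}\operatorname{dist}(z^+,\mathcal S)^2\le f(z^+)-f^*\le\mathbb Ef(Z)-f^*\le\tfrac12\ell\theta^2\rho^2.$$

This yields (2.8).

(iii) Suppose that $[NC]$ holds and $\bar x\notin\mathcal S$. We may take $z^+=\bar x$ in (2.8), which forces $0<\|x^*-\bar x\|\le r/4$. Write $x^*=\bar x+\tau y$ and define $\varphi$ as in Lemma 2.2.

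The function $\varphi$ attains its minimum over $[0,1]$ at the interior point $\tau$. Hence $\varphi'(\tau)=0\le\varphi'(0)$, and so $\varphi''(s)\le0$ for some $s\in(0,\tau)$. On the other hand, Taylor's formula at $\tau$ and (1.1) give $s'\in(0,\tau)$ with

$$\tfrac12\varphi''(s')\tau^2=\varphi(0)-\varphi(\tau)\ge\frac\ell{2\kappa}\tau^2r^2.$$

Thus $\varphi''(s')-\varphi''(s)\ge\ell r^2/\kappa\ge16\ell\theta^2r^2$, which contradicts (2.7). The other implication is part of (i). $\square$

**Example 2.1.** Let $n\ge2$, let $m\ge3$ be an integer, and take any partition $L,M$. Consider

$$(EP)\qquad\min\ \tfrac12\|x\|^2+\sum_{i=1}^{n-1}\big(1-\cos\pi(x_i-x_{i+1})\big),\qquad u_i=-m,\quad v_i=m.$$

With $\delta_i=x_i-x_{i+1}$, this is (MIP) for $d=0$ and

$$x^TAx=\|x\|^2+\pi^2\sum_i\delta_i^2,\qquad g(x)=\sum_i\big(\tfrac12\pi^2\delta_i^2+\cos\pi\delta_i-1\big).$$

Take $\ell=21$. The origin is the only global minimizer, and the problem is $21$-conditioned for all $n$ and $m$.

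Let $\bar x_i=0$ for $i\in L$ and $\bar x_i\in\{-2,0,2\}$ for $i\in M$. Then $c=\bar x$, so $b_i=0$ on $L$ and $b_i\le4\le a_{ii}$ on $M$. Thus $[NC1]$ holds at all these $3^{|M|}$ points.

Here $\omega(r)\le8\sqrt2\pi^3r$, so $r=2^{-14}$ is admissible at these points for $\theta=1/20$. By Theorem 2.1(iii), $[NC]$ with these parameters rejects each of them except the origin.

The next corollary combines Theorem 2.1 with known facts about quadratic growth.

**Corollary 2.1.** *In each of the following cases (MIP) is $\kappa$-conditioned for some $\kappa$, so that $[NC]$ with small $\theta$ and admissible $r$ characterizes its global minimizers:*

*(a) $L=\emptyset$;*

*(b) $g$ is quadratic;*

*(c) $d$ lies outside a set of measure zero that depends on $A$, $g$ and $\mathcal F$.*

*In case (c) the global minimizer is also unique.*

*Proof.* (a) The set $\mathcal F$ is finite.

(b) Luo and Sturm [15] proved the following. If a quadratic function $q$ has a nonempty zero set $S_0$ in a polytope, then $\operatorname{dist}(x,S_0)^2\le C|q(x)|$ on that polytope for some $C$. Fixing the integer variables splits $\mathcal F$ into finitely many boxes. Apply this result to $f-f^*$ on the boxes that meet $\mathcal S$. On the remaining boxes, $f-f^*$ has a positive minimum and the distance to $\mathcal S$ is bounded.

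(c) The optimal value $V(d)$ is a finite concave function of $d$. By Alexandrov's theorem it has a second order expansion at almost every $d$. At such a $d$, every global minimizer $x^*$ is a supergradient of $V$ and hence equals $\nabla V(d)$. Moreover, for some $K>0$ and all small $p\in\mathbb R^n$,

$$f(x)+p^Tx\ge V(d+p)\ge f^*+p^Tx^*-K\|p\|^2\qquad\forall x\in\mathcal F.$$

Since $\mathcal F$ is bounded, we can take $p=-\varepsilon(x-x^*)$ with one small $\varepsilon\in(0,1/(2K)]$ for all $x$. This gives $f(x)-f^*\ge\frac\varepsilon2\|x-x^*\|^2$. $\square$

## 3 A sufficient global optimality condition for (MIP)

To accept a point by Theorem 2.1(iii), one must know a bound on $\kappa$. A margin in the test removes this requirement. Consider

$$[SC]\qquad\begin{cases}b_i\le0,&\forall i\in L,\\ f(z)-f(\bar x)\ge\ell\theta^2\|z-\bar x\|^2,&\forall z\in\mathcal T(\bar x,\theta,r).\end{cases}$$

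**Theorem 3.1.** *Let $\bar x\in\mathcal F$, $0<\theta\le1/4$ and $r>0$. Suppose that $[SC]$ holds, where the second line is required only for test points with $\|z-\bar x\|\ge r/2$. Suppose also that one of the following holds:*

*(a) $r$ is admissible;*

*(b) $\operatorname{diag}(b)\preceq A-\nabla^2g(x)$ for all $x\in\bar{\mathcal F}$ with $\|x-\bar x\|\le r$.*

*Then $\bar x$ is a global minimizer of (MIP). In case (a),*

$$f(x)-f(\bar x)\ge\tfrac14\ell\theta^2\|x-\bar x\|^2\qquad\forall x\in\mathcal F.\tag{3.1}$$

*Proof.* Let $x\in\mathcal F\setminus\{\bar x\}$. We distinguish three cases.

1°. Suppose that $\|x-\bar x\|\ge r$. Take $Z$ from Lemma 2.1, where now $\rho=\|x-\bar x\|$. Then $\|Z-\bar x\|\ge(1-2\theta)\rho\ge r/2$, so the test inequality applies to every value of $Z$. Since $\mathbb E\|Z-\bar x\|^2\ge\rho^2$,

$$f(x)-f(\bar x)\ge\ell\theta^2\,\mathbb E\|Z-\bar x\|^2-\tfrac12\ell\theta^2\rho^2\ge\tfrac12\ell\theta^2\|x-\bar x\|^2.\tag{3.2}$$

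2°. Suppose that $\|x-\bar x\|<r$ and (a) holds. Use the notation of Lemma 2.2. Applying (3.2) to the feasible point $\bar x+y$ gives $\varphi(1)-\varphi(0)\ge\frac12\ell\theta^2r^2$. By (2.7),

$$\begin{aligned}\varphi(\tau)-\varphi(0)&=\tau\varphi'(0)+\tau^2\int_0^1(1-s)\varphi''(s\tau)\,ds\\&\ge\tau^2\Big(\varphi'(0)+\int_0^1(1-s)\varphi''(s)\,ds-\tfrac14\ell\theta^2r^2\Big)\\&=\tau^2\big(\varphi(1)-\varphi(0)-\tfrac14\ell\theta^2r^2\big)\ \ge\ \tfrac14\ell\theta^2\tau^2r^2.\end{aligned}$$

Together with (3.2), this proves (3.1).

3°. Suppose that $\|x-\bar x\|<r$ and (b) holds. Here we localize the argument of [21]. With $y=x-\bar x$, Taylor's formula gives

$$f(x)-f(\bar x)\ge\sum_i\big(c_iy_i+\tfrac12b_iy_i^2\big)\ge\sum_i|y_i|\big(\tfrac12b_i|y_i|-\chi_ic_i\big).$$

If $\chi_ic_i\le0$, then $\frac12b_i=\chi_ic_i/(v_i-u_i)$ and $|y_i|\le v_i-u_i$, so the $i$th term is nonnegative. If $\chi_ic_i>0$, then $i\in M$ by (2.1). In that case $\frac12b_i=\chi_ic_i$ and $y_i$ is an integer, so the term is again nonnegative. $\square$

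For $r>2\sqrt nR$, no test point satisfies $\|z-\bar x\|\ge r/2$, and case (b) is exactly [21, Theorem 3.1]. Case (a) imposes no lower bound on the Hessian of $f$, and it has a converse.

**Corollary 3.1.** *Suppose that (MIP) is $\kappa$-conditioned and has a unique global minimizer. Let $\bar x\in\mathcal F$, let $\theta\le1/(4\sqrt\kappa)$, and let $r$ be admissible. Then*

$$[NC]\iff\bar x\text{ is the global minimizer}\iff[SC].$$

*Proof.* The first equivalence is Theorem 2.1(iii), and $[SC]$ implies optimality by Theorem 3.1. If $\mathcal S=\{\bar x\}$, then (2.1) holds. The second line of $[SC]$ then follows from (1.1), since $\ell/(2\kappa)\ge8\ell\theta^2$. $\square$

By Corollary 2.1, for given $A$, $g$ and $\mathcal F$, the hypotheses on the problem are satisfied with some $\kappa$ for almost every $d$.

**Example 3.1.** In problem (EP), Corollary 3.1 shows that $[SC]$ holds at the origin with $\theta=1/20$ and $r=2^{-14}$.

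Now let $\eta(x)=\sum_i\eta_i(x_i)$ be any separable $C^2$ function such that $f-\eta$ is convex on $\bar{\mathcal F}$. Then $\eta_1''(x_1)\le1+\pi^2\cos\pi(x_1-x_2)$. Choosing $x_2=x_1\pm1$ gives $\eta_1''\le1-\pi^2<0$ throughout $[-m,m]$. Hence $\min\{\eta_1(1),\eta_1(-1)\}<\eta_1(0)$, and the origin does not minimize $\eta$ over $\mathcal F$.

So no separable underestimator obtained in this way certifies the origin. In particular, $[SC1]$ fails there.

## 4 The cost of verifying global optimality for (MIP)

The test set is in general exponentially large in $n$, but it need not be listed. An *evaluation* means computing one function $f_t$ at one point. Other operations are counted in the unit cost real number model, and the decomposition is part of the input. Put

$$\lambda=\log_2\frac{2\Delta}{k},\qquad\Lambda=\begin{cases}\log_2(2R),&L=\emptyset,\\ \log_2(6\sqrt nR/r),&L\ne\emptyset.\end{cases}$$

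We always have $1\le\lambda\le\log_2(2n)$. For a single bag $\lambda=1$, and for bags of $k$ consecutive indices $\lambda\le2$.

**Theorem 4.1.** *Let $0<\theta\le1/4$, $0<r\le R$ and $N=\Lambda(56\lambda/\theta)^k$. For any $\mu\in\mathbb R$, a minimizer of $f(z)-\mu\|z-\bar x\|^2$ over $\mathcal T$ can be found with at most $nN$ evaluations and $O(nkN)$ other operations. Given $\nabla f(\bar x)$, both $[NC]$ and $[SC]$ can be decided at this cost.*

*In particular, given $\kappa$, $\nabla f(\bar x)$ and an admissible $r$ for $\theta=1/(4\sqrt\kappa)$, global optimality of $\bar x$ in a $\kappa$-conditioned problem can be decided with at most*

$$n\Lambda\,(224\,\lambda\sqrt\kappa)^k\tag{4.1}$$

*evaluations.*

*Proof.* A *state* of node $t$ is a family $(z_i,h_i)_{i\in B_t}$ with $h_i\in H$ that satisfies the constraints of (2.2) belonging to $B_t$. We first show that each node has at most $N$ states.

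The smallest width $h$ in a state can be chosen in $|H|\le\Lambda$ ways. Write $h_j=2^{m_j}h$ with integers $m_j\ge0$, and pad the vector $(m_j)$ with zeros to length $k$. By (2.2), $\sum_j4^{m_j}\le9\Delta+k\le10\Delta$. The inequality of arithmetic and geometric means gives

$$\sum_jm_j\le D:=\lfloor k\log_4(10\Delta/k)\rfloor.$$

The number of such vectors is at most

$$\binom{k+D}{k}\le\Big(e\big(1+\log_4(10\Delta/k)\big)\Big)^k\le(8\lambda)^k.$$

Once $h_i$ is fixed, $z_i$ has at most $6/\theta+3\le7/\theta$ values. This proves the bound $N$, and the same enumeration lists the states in $O(kN)$ operations.

By the subtree property, choices of states that agree on $B_t\cap B_{t'}$ along every edge $tt'$ correspond exactly to pairs $(z,h)$ satisfying (2.2). Assign each term $-\mu(z_i-\bar x_i)^2$ to one bag containing $i$. The cost of a state of $t$ is $f_t(z_{B_t})$ plus the terms assigned to $t$.

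Root the tree and work from the leaves. The value of a state is its cost plus, for each child, the least value of a compatible state of that child. An empty minimum is $+\infty$. The least value at the root is the required minimum, and backtracking gives a minimizer.

Each state needs one evaluation. Encode $(z_i,h_i)$ by the position of $h_i$ in $H$ and the rank of $z_i$ among its allowed values. Radix sorting then groups the compatible states along an edge in $O(kN)$ operations. There are at most $n$ nodes, which gives the stated cost.

The second lines of $[NC]$ and $[SC]$ say that the minimum equals $f(\bar x)$ for $\mu=0$ and $\mu=\ell\theta^2$, respectively. Both tests use the same evaluations, which include those at $\bar x\in\mathcal T$. Finally, (4.1) follows from Theorem 2.1(iii). $\square$

For fixed $k$, $\Delta$ and $\kappa$, the cost is therefore $O(n\log(2R))$ in the pure integer case and $O(n\log(2nR/r))$ in the mixed case. For rational quadratic data and rational $\bar x$, take $r=r_0$ and let $\theta$ be the largest power of two not exceeding $1/(4\sqrt\kappa)$. All numbers in the computation then have polynomial length. So for fixed $k$ the test runs in time polynomial in the input length and $\kappa$.

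**Corollary 4.1.** *Try $\theta=1/4,1/8,\dots$ with nonincreasing admissible radii. Reject $\bar x$ when $[NC]$ fails, and accept it when $[SC]$ holds. Any answer obtained is correct. If (MIP) is $\kappa$-conditioned and has a unique global minimizer, the procedure stops after at most $2n\Lambda(448\lambda\sqrt\kappa)^k$ evaluations, where $\Lambda$ refers to the last radius. It does not need to know $\kappa$.*

*Proof.* Correctness follows from Theorems 2.1(i) and 3.1. By Corollary 3.1, the procedure stops no later than the round with $1/(8\sqrt\kappa)<\theta\le1/(4\sqrt\kappa)$. The bound of Theorem 4.1 at least doubles in each round, so the total is at most twice the last bound. $\square$

The test sets also locate a minimizer, in the manner of scaling methods for convex problems [10].

**Corollary 4.2.** *Let (MIP) be $\kappa$-conditioned, $\theta=1/(4\sqrt\kappa)$ and $0<r<1$. Start at any feasible point and repeatedly replace $\bar x$ by a minimizer of $f$ over $\mathcal T(\bar x,\theta,r)$. After $\lceil\log_4(\sqrt nR/r)\rceil$ steps, the current point is within distance $r$ of a global minimizer and has the same integer coordinates. If $L=\emptyset$, it is itself a global minimizer.*

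*Proof.* By (2.8), the distance to $\mathcal S$ after $j$ steps is at most $\max\{4^{-j}\sqrt nR,r\}$. $\square$

We turn to lower bounds. They use the $C^2$ function $\beta(y)=\max\{0,1-\|y\|^2\}^3$. Inside the unit ball,

$$\nabla\beta=-6(1-\|y\|^2)^2y,\qquad\nabla^2\beta=-6(1-\|y\|^2)^2I+24(1-\|y\|^2)yy^T.$$

Hence $0\le\beta\le1$, $\|\nabla\beta\|\le2$ and $\|\nabla^2\beta\|\le6$ everywhere.

Let $1\le k\le n$ and $R\ge\kappa\ge400$, with $R$ an integer. For any partition $L,M$, consider the instance

$$u_i=0,\quad v_i=R,\quad A=\tfrac\kappa2I,\quad\ell=\tfrac\kappa2,\quad d=0,\quad g(x)=\big(\tfrac\kappa4-\tfrac12\big)\|x\|^2.\tag{4.2}$$

Its bags are $\lfloor n/k\rfloor$ disjoint blocks of size $k$, and one more block for any remaining indices. Thus $\lambda=1$ and $f_t(\xi)=\frac12\|\xi\|^2$. The instance is $\kappa$-conditioned, and its only global minimizer is $0$.

**Theorem 4.2.** *For the instance (4.2), let $Q$ be a set of pairs $(t,\xi)$, $\xi\in\mathbb R^{B_t}$, with*

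$$|Q|<\frac n{16}\Big(\frac{\sqrt\kappa}{88}\Big)^k\log_2R.\tag{4.3}$$

*Then $g$ can be replaced by a convex $C^2$ function $\tilde g$, equal to $g$ on the unit ball, so that the new instance has the following properties:*

*(i) it has the same bags, and $\tilde f_t=f_t$ near $\xi$ for every $(t,\xi)\in Q$;*

*(ii) it is $\kappa$-conditioned and has a unique global minimizer, which is not $0$.*

*Proof.* 1°. *A ball that avoids $Q$.* Let $a$ range over the powers of $8$ in $[\sqrt\kappa,R/2]$. Since $R/(2\sqrt\kappa)\ge\sqrt R/2\ge R^{3/8}$, there are at least $\lfloor\frac18\log_2R\rfloor\ge\frac1{16}\log_2R$ of them. The shells

$$W_a=\{\xi\in\mathbb R^k:\ \tfrac12a\sqrt k\le\|\xi\|\le\tfrac52a\sqrt k\}$$

are disjoint. Also $\lfloor n/k\rfloor\ge n/(2k)\ge n2^{-k}$. By (4.3), there are a block $t$ of size $k$ and a value $a$ such that fewer than $(\sqrt\kappa/44)^k$ pairs $(t,\xi)\in Q$ have $\xi\in W_a$.

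Put $\sigma=10a\sqrt{k/\kappa}\le\frac12a\sqrt k$. Every closed ball of radius $\sigma$ with centre in $[a,2a]^k$ lies in $W_a$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. By comparing volumes with unit cubes and using $a\ge\sqrt\kappa$, we see that any ball of radius $\sigma$ contains at most

$$(2\pi e/k)^{k/2}\big(\sigma+\tfrac12\sqrt k\big)^k\le(44a/\sqrt\kappa)^k$$

integer points. The cube $[a,2a]^k$ contains more than $a^k$ integer points. So one of them, say $p$, satisfies $\|p-\xi\|>\sigma$ for every $\xi$ with $(t,\xi)\in Q$.

2°. *The perturbation.* Define

$$\psi(\xi)=\beta\Big(\frac{\xi-p}\sigma\Big)\,p^T\xi,\qquad\tilde g(x)=g(x)+\psi(x_{B_t}),\qquad\tilde f_t=f_t-\psi,$$

and leave the other terms unchanged. Then (i) holds. Since $\psi$ is supported in $W_a$ and $a\ge20$, we have $\tilde g=g$ on the unit ball. With $\nu=\|p\|/\sigma\le\sqrt\kappa/5$,

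$$\|\nabla^2\psi\|\le6\nu(\nu+1)+4\nu\le\tfrac6{25}\kappa+2\sqrt\kappa\le\tfrac\kappa2-1.$$

Thus $\tilde g$ is convex.

3°. *Growth.* For each $\xi$, the number $\tilde f_t(\xi)$ is a convex combination of $\frac12\|\xi\|^2$ and $\frac12\|\xi-p\|^2-\frac12\|p\|^2$. Both are at least $\frac14\|\xi-p\|^2-\frac12\|p\|^2$, and $\tilde f_t(p)=-\frac12\|p\|^2$.

Let $\hat p\in\mathcal F$ equal $p$ on $B_t$ and $0$ elsewhere. Then $\tilde f(x)-\tilde f(\hat p)\ge\frac14\|x-\hat p\|^2$ for all $x$. Since $\ell/(2\kappa)=1/4$, this proves (ii). $\square$

Consequently, any deterministic method that correctly decides the optimality of $0$ from pointwise information must make at least as many evaluations on (4.2) as the right side of (4.3). This holds even if the method is adaptive, receives derivatives, and knows both $\kappa$ and that the minimizer is unique.

For $L=\emptyset$, $\Delta=O(k)$ and $R\ge\kappa\ge400$, the bounds (4.1) and (4.3) differ by a factor $2^{O(k)}$. The same is true for mixed problems with $r=1$ if also $R\ge n$. We do not know whether the factor $\lambda^k$ is needed when $\Delta/k$ is unbounded.

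Our last result shows that the growth assumption cannot simply be omitted from a finite pointwise test.

**Proposition 4.1.** *Suppose that $\bar x$ is the unique global minimizer of (MIP), that $\nabla^2g(\bar x)\succ0$, and that (1.1) fails for every $\kappa$. Let $Q\subset\mathbb R^n$ be finite and let $\varepsilon>0$. Then there is a convex $C^2$ function $\tilde g$ for which $\bar x$ is not a global minimizer, although $\tilde g=g$ near each point of $Q\cup\{\bar x\}$ and $\|\nabla^2\tilde g-\nabla^2g\|\le\varepsilon$ everywhere.*

*Proof.* After decreasing $\varepsilon$, choose a neighbourhood $U$ of $\bar x$ on which $\nabla^2g\succeq\varepsilon I$ and which contains no point of $Q\setminus\{\bar x\}$.

Since (1.1) fails, there are points $p^j\in\mathcal F\setminus\{\bar x\}$ with $(f(p^j)-f(\bar x))/\|p^j-\bar x\|^2\to0$. Compactness and uniqueness give $p^j\to\bar x$. Put $\sigma=\frac12\|p^j-\bar x\|$. For large $j$, the closed ball of radius $\sigma$ about $p^j$ lies in $U\setminus\{\bar x\}$, and $f(p^j)-f(\bar x)<\varepsilon\sigma^2/6$. The function

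$$\tilde g(x)=g(x)+\frac{\varepsilon\sigma^2}6\,\beta\Big(\frac{x-p^j}\sigma\Big)$$

has the required properties. $\square$
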